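\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,times}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\wt}{wt}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\title{Optimally Sparse Kernel Mean Classifiers:\\ Squaring the Rate of Sub-Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel mean can be approximated to within $\epsilon$ at every instance by $O(\epsilon^{-2})$ of its examples, and in high dimension no choice of examples does better. Here we allow the examples, and their labels, to be synthetic. We show that $2\lceil 1/\epsilon\rceil$ equally weighted examples then suffice, for every bounded kernel, and that this order is optimal. More generally, the best rate of sparse approximation in the supremum distance is always the square of the best rate in the Hilbert norm. These constructions search the instance space, as herding does. For the Gaussian kernel we remove the search, and find $\tilde O(\epsilon^{-6/5})$ examples in polynomial time, in any dimension.
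\end{abstract}

\section{Introduction}

The cost of using a kernel classifier is the number of kernel evaluations needed for one prediction. For a sample $S=\{(x_i,y_i)\}_{i=1}^n$, the mean classifier predicts with the sign of
$$
f_S(u)=\frac1n\sum_{i=1}^n y_iK(x_i,u),
$$
and so needs $n$ of them. Van Rooyen, Menon and Williamson \cite{RMW} argue for this rule on the grounds of its simplicity and its immunity to symmetric label noise. They reduce its cost by sub-sampling. With $k$ terms the error is of order $k^{-1/2}$, and they prove that this cannot be improved in general.

Their lower bound measures error in the Hilbert norm, and takes the $k$ terms from the sample. What preserves predictions is the weaker supremum distance, and nothing forces a classifier to be built from observed examples. Changing the distance alone does not help \cite{PT}. We show that changing both squares the error.

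\begin{itemize}
\item For \emph{every} bounded kernel, $f_S$ is uniformly within $1/k$ of an equally weighted sum over fewer than $2k$ labelled examples (theorem \ref{thm:mean}). A mean classifier with margin $\gamma$ therefore needs $O(1/\gamma)$ kernel evaluations, rather than $O(1/\gamma^2)$. This is optimal (theorem \ref{thm:optimal}).

\item This is one case of a general law. A kernel admits sparse approximation at rate $k^{-p}$ in the Hilbert norm \emph{if and only if} it does so at rate $k^{-2p}$ in the supremum distance (theorem \ref{thm:square}).

\item These results use a maximization over the instance space. For the Gaussian kernel we give a \emph{polynomial time} algorithm with uniform error $\tilde O(k^{-5/6})$, whatever the dimension and diameter of the data (theorem \ref{thm:fast}). The best dimension free rate that we know of in the literature is $k^{-1/2}$.

\item The gain requires examples with the ``wrong'' label. Giving them total weight $\beta$ yields error $1/(\beta k)$, and this is sharp for $k^{-1/4}\le\beta\le1$. Without them no algorithm reaches the rate of theorem \ref{thm:fast} (theorem \ref{thm:lower}).

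\item At a known noise rate, label noise does not increase the price of sparsity (corollary \ref{cor:noise}).
\end{itemize}
We do not determine whether the rate $1/k$ can be reached in polynomial time for the Gaussian kernel. Proofs are in appendix \ref{sec:proofs}.

\section{Background Ideas}

Let $K$ be a positive semidefinite kernel on a set $X$, with $K(x,x)\le1$. Denote its reproducing kernel Hilbert space by $\Hil$ and put $\phi(x)=K(x,\cdot)$, so that $f(u)=\ip{f}{\phi(u)}$. We write $\norm{\cdot}$ for Hilbert and Euclidean norms, and $\norm f_\infty=\sup_{u\in X}|f(u)|\le\norm f$. The \emph{Gaussian kernel} on $\RR^d$ is $K(x,u)=\exp(-\norm{x-u}^2/2)$. Other bandwidths follow by rescaling.

An \emph{expansion} is a finite sum $f=\sum_i\alpha_i\phi(x_i)$, with \emph{centres} $x_i\in X$. It is \emph{$k$-sparse} if it has at most $k$ terms. Its \emph{weight} is $\wt(f)=\sum_i|\alpha_i|$, and its \emph{negative weight} is the part of this sum with $\alpha_i<0$. Every expansion of weight at most one is a mean,
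$$
f=f_P:=\EE_{(x,y)\sim P}\,y\phi(x),
$$
for a finitely supported distribution $P$ on $X\times\{-1,1\}$. To see this, give $(x_i,\sign\alpha_i)$ probability $|\alpha_i|$, and divide any remaining probability equally between the two labels of one instance.

If $\norm{f-\tilde f}_\infty\le\epsilon$, then $f$ and $\tilde f$ predict alike wherever $|f|>\epsilon$. Hence, as shown in \cite{RMW}, for all test distributions $Q$ at once,
\begin{equation}\label{eq:margin}
Q\big(y\tilde f(x)\le0\big)\le Q\big(yf(x)\le\epsilon\big).
\end{equation}
The letters $c,C$ denote positive constants that may change between occurrences. Running times count operations on real numbers, including elementary functions and standard matrix decompositions.

\section{Why Synthetic Examples?}

A function of small Hilbert norm may attain that norm at some instance. Subtracting the feature vector of that instance then removes a large part of the function, and this cannot happen often.

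\begin{lemma}[Correction]\label{lem:correct}
For all $r\in\Hil$ and $\eta>0$ there is an expansion $g$ with at most $\norm r^2/\eta^2$ terms such that
$$
\wt(g)\le\frac{\norm r^2}{\eta}\quad\text{and}\quad\norm{r-g}_\infty\le\eta.
$$
\end{lemma}
The proof is the argument behind the perceptron bound \cite{Nov}. We apply it to the \emph{error} of a sub-sample, whose squared norm is already $1/k$. The centres of $g$ are the instances where that error is large, and these need not be in the sample.

\begin{mdframed}
\textbf{Algorithm 1: Corrected Sub-Sampling.}\\
\textbf{Input:} an expansion $f=f_P$ of weight at most one, and integers $1\le j\le k$.
\begin{enumerate}
\item Set $r=0$. Repeat $k$ times: choose $(x,y)$ in the support of $P$ to minimize $\norm{r+f-y\phi(x)}$, record it, and replace $r$ by $r+f-y\phi(x)$.
\item While some $x\in X$ has $|r(x)|>k/j$: put $y=\sign r(x)$, record $(x,y)$, and replace $r$ by $r-y\phi(x)$.
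\end{enumerate}
\textbf{Output:} $\tilde f=\frac1k\sum y\phi(x)$, summed over the recorded examples.
\end{mdframed}

\begin{theorem}[Corrected Sub-Sampling]\label{thm:mean}
For every kernel with $K(x,x)\le1$, Algorithm 1 records fewer than $k+j$ examples, and $\norm{f-\tilde f}_\infty\le1/j$. In particular, fewer than $2k$ examples give error $1/k$.
\end{theorem}
All coefficients of $\tilde f$ have the same magnitude, so its sign is again a mean classifier. If $y_if_S(x_i)\ge\gamma$ for all $i$, then taking $j=k=\lfloor1/\gamma\rfloor+1$ keeps every prediction on $S$, and every other prediction made with margin $\gamma$. Arbitrary real coefficients cannot improve the order of this bound.

\begin{theorem}\label{thm:optimal}
Let $K$ be the Gaussian kernel on $\RR$. For every $k$ there is a sample $S$ with $y_if_S(x_i)\ge\frac1{2k+2}$ for all $i$, on which every $k$-sparse expansion $\tilde f$ makes a mistake. In particular, $\norm{f_S-\tilde f}_\infty\ge\frac1{2k+2}$.
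\end{theorem}

\subsection{The Squaring Law}

For many kernels one can beat $k^{-1/2}$ in the Hilbert norm. To describe what then happens in the supremum distance, define
$$
H(k,b)=\sup_f\inf_{\tilde f}\norm{f-\tilde f}\quad\text{and}\quad U(k,b)=\sup_f\inf_{\tilde f}\norm{f-\tilde f}_\infty,
$$
where $f$ ranges over expansions of weight at most one, and $\tilde f$ over $k$-sparse expansions of weight at most $b$. Say that $K$ \emph{has Hilbert rate} $p$ if $H(k,b)=O(k^{-p})$ for some finite $b$. Define \emph{uniform rate} in the same way from $U$.

\begin{theorem}[Squaring Law]\label{thm:square}
For every kernel with $K(x,x)\le1$, all integers $k,m\ge1$ and all $b>0$,
$$
H(k,b)^2\le(1+b)\,U(k,b)\quad\text{and}\quad U(mk,2b)\le4H(k,b)^2+2^{-m}.
$$
Furthermore, for every $p>0$, $K$ has Hilbert rate $p$ if and only if it has uniform rate $2p$.
\end{theorem}
Here the correction supplied by lemma \ref{lem:correct} can have far too many terms. What matters is that it has small \emph{weight}. It is then a smaller instance of the problem we began with, and can be approximated in its turn.

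\begin{lemma}[Recursion]\label{lem:recursion}
Let $0<\theta<1$. Suppose that for each $i=0,\dots,m-1$, every expansion of weight at most one can be written as $a+g+r$, where $a$ lies in a class $\mathcal A_i$, $g$ is an expansion with $\wt(g)\le\theta$, and $\norm r_\infty\le\eta_i$. Then for every expansion $f$ of weight at most one there are $a_i\in\mathcal A_i$ with
$$
\Big\lVert f-\sum_{i<m}\theta^ia_i\Big\rVert_\infty\le\sum_{i<m}\theta^i\eta_i+\theta^m.
$$
If the decompositions are random with $\EE\norm r_\infty\le\eta_i$, the bound holds in expectation.
\end{lemma}

\subsection{Relation to Clustered Sub-Sampling}

Suppose the vectors $y_i\phi(x_i)$ fall into $m$ clusters of diameter $D$. The scheme of \cite{RMW} gives a $2m$-sparse approximation, of weight at most one, with expected Hilbert error at most $D/\sqrt m$. Take a draw that meets this bound and apply lemma \ref{lem:correct} with $\eta=D/m$. The result is $3m$-sparse and has uniform error $D/m$.

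If the whole of $\phi(X)$ can be divided into $m$ cells of diameter $O(m^{-a})$, their scheme gives Hilbert rate $\frac12+a$. Theorem \ref{thm:square} turns this into uniform rate $1+2a$.

\section{Sparse Approximation in Polynomial Time}

Step 2 of Algorithm 1 must find an instance at which an expansion is large. For the Gaussian kernel this is a non-convex problem in $d$ variables, and we know of no efficient method for it. The next theorem avoids it.

\begin{theorem}[Correction without Search]\label{thm:fast}
Let $K$ be the Gaussian kernel on $\RR^d$. There is a randomized algorithm which, given an $n$-sparse expansion $f$ of weight at most one and a power of two $k$, runs in time polynomial in $n,d,k$ and returns $2k-1$ labelled examples $(\tilde x_i,\tilde y_i)$ with
$$
\EE\,\Big\lVert f-\frac1k\sum_i\tilde y_i\phi(\tilde x_i)\Big\rVert_\infty\le\frac{C\log^C(2k)}{k^{5/6}}.
$$
The constant $C$ is absolute.
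\end{theorem}
The algorithm repeatedly discards a random half of its examples. The error of this step is a sum of feature vectors with random signs. By lemma \ref{lem:recursion}, it is enough to explain most of this error by an expansion of small weight.

\begin{theorem}[Random Sums]\label{thm:random}
Let $K$ be the Gaussian kernel, let $x_1,\dots,x_n\in\RR^d$, and let $T=\sum_i\varepsilon_i\phi(x_i)$ with independent uniform signs $\varepsilon_i$. From the points and signs one can compute, in polynomial time, an expansion $g$ with
$$
\wt(g)\le\frac{n}{2\log_2(2n)}\ \text{ always, and }\ \EE\norm{T-g}_\infty\le Cn^{1/6}\log^C(2n).
$$
\end{theorem}
Without the correction the supremum can be of order $\sqrt n$. The main part of $g$ is a ridge regression, fitted to the values and first two derivatives of $T$ at projections of the data. Its analysis never locates the instances where $T$ is large. Instead, a commutation identity shows that the residual varies slowly in a metric whose covering numbers are nearly independent of the dimension. A chaining argument then bounds it everywhere.

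\subsection{A Lower Bound for Sparse Approximation}

Suppose every label in $S$ is positive, so that $f_S$ is a kernel density estimate. Both of our algorithms may still output negatively labelled examples. This is unavoidable.

\begin{theorem}[Wrong Labels are Necessary]\label{thm:lower}
Let $K$ be the Gaussian kernel. For every $b\ge1$ there is a $c_b>0$ with the following property. For all $k\ge1$ and $\beta\in[0,1]$ there is a positively labelled sample $S$, in dimension $O_b(k)$, such that every $k$-sparse expansion $\tilde f$ of weight at most $b$ and negative weight at most $\beta$ has
$$
\norm{f_S-\tilde f}_\infty\ge c_b\min\Big\{\frac1{\beta k},\ \frac1{k^{3/4}}\Big\}.
$$
\end{theorem}
The centres of $\tilde f$ are unrestricted. On a positive sample, Algorithm 1 has weight at most $2$, negative weight at most $\beta=j/k$, and error at most $1/(\beta k)$. Its guarantee is therefore optimal, up to a constant, for every $j$ between $k^{3/4}$ and $k$. Taking $\beta=0$ shows that theorem \ref{thm:fast} has a better worst case rate than any method that outputs a mixture of $k$ translates of the kernel, however long that method runs.

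\subsection{Comparisons with Previous Work}

The table lists worst case uniform errors for the Gaussian kernel, with $O(k)$ terms and no restriction on the dimension.

\begin{center}
\begin{tabular}{lll}
\toprule
Approximation & Error & Source\\
\midrule
Subset of the sample & $\Theta(k^{-1/2})$ & \cite{RMW,PT}\\
Synthetic labelled examples, polynomial time & $\tilde O(k^{-5/6})$ & theorem \ref{thm:fast}\\
Synthetic labelled examples & $\Theta(k^{-1})$ & theorems \ref{thm:mean} and \ref{thm:optimal}\\
\bottomrule
\end{tabular}
\end{center}

\subsubsection{Coresets and Thinning}

For a wide class of kernels on $\RR^d$, Phillips and Tai \cite{PT} find subsets of size $O(\sqrt{d\log(1/\epsilon)}/\epsilon)$ with uniform error $\epsilon$. They also show that subsets need size $\Omega(\min\{\sqrt d/\epsilon,1/\epsilon^2\})$. We borrow repeated halving from this literature. The first inequality of theorem \ref{thm:square}, which is its easy direction, appears in \cite{PT} for unweighted means.

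Kernel thinning \cite{DM} achieves error close to $1/k$, independently of the dimension, at any \emph{one} instance fixed in advance. This suffices when the test distribution is fixed. The guarantee \eqref{eq:margin} also covers test instances chosen after seeing the classifier. Recent data structures for Gaussian kernel sums have query time $\tilde O(d+\epsilon^{-2})$ \cite{MSW}.

\subsubsection{Kernel Herding}

Step 1 of Algorithm 1 is a form of herding \cite{CWS}, and step 2 uses the same kind of maximization over $X$. The $1/k$ rate of \cite{CWS} is for the Hilbert norm, and needs an interior point condition that fails in infinite dimensions \cite{BLO}. Theorem \ref{thm:mean} obtains that rate in the supremum distance with no such condition.

\subsubsection{Greedy Interpolation and Rate Doubling}

Lemma \ref{lem:correct} is not new in substance. A dimension independent gain of $k^{-1/2}$ from placing centres at maxima of the residual is proved for kernel interpolation in \cite{WSH}. Schaback \cite{Sch} showed that interpolation rates double for sufficiently regular targets. Theorem \ref{thm:square} is a nonlinear relative of that result. It compares optimal rates with free centres, goes in both directions, and assumes nothing about $X$ or the smoothness of $K$.

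\subsubsection{Reduced Sets and Distillation}

Synthetic centres for kernel classifiers go back to Burges \cite{Bur}, who fitted them by minimizing the Hilbert error. Bounds on the size of synthetic training sets for kernel ridge regression are given in \cite{Maa}. Those bounds concern the loss of the retrained model, and depend on an effective dimension of the data.

\section{Tying it All Together: Noise and Sparsity}

Let $S$ consist of $n$ independent draws from $P$, each label being flipped independently with probability $\sigma<\frac12$. In the combined bound of \cite{RMW}, the worst case price of sparsity is of order $1/((1-2\sigma)\sqrt k)$. Theorem \ref{thm:mean} removes the square root, and a projection removes the noise factor.

\begin{corollary}\label{cor:noise}
Project $f_S/(1-2\sigma)$, in $\Hil$, onto the convex hull of $\{\pm\phi(x_i)\}_{i=1}^n$, and apply Algorithm 1 to the result with $j=k$. The output has fewer than $2k$ terms, and
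$$
\EE\norm{f_P-\tilde f}_\infty\le\frac{2}{(1-2\sigma)\sqrt n}+\frac1k.
$$
\end{corollary}
Thus $O(1+(1-2\sigma)\sqrt n)$ synthetic examples retain the order of the statistical guarantee for the full sample, for every kernel. The projection is a quadratic program. For the Gaussian kernel, using theorem \ref{thm:fast} in place of Algorithm 1 makes the whole procedure polynomial time, with $\tilde O(n^{3/5})$ examples.

\section{Conclusion}

The $k^{-1/2}$ barrier for sparse kernel means disappears once error is measured on predictions and examples may be synthetic. The optimal rate is the square of the Hilbert rate, and is $1/k$ in the worst case. For the Gaussian kernel, the best exponent attainable in polynomial time lies between $5/6$ and $1$. Its value remains open.

\appendix

\section{Proofs of Theorems in the Main Text}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:correct} and Theorem \ref{thm:mean}}

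\begin{proof}
For $y=\sign r(x)$ and $\alpha>0$,
\begin{equation}\label{eq:step}
\norm{r-\alpha y\phi(x)}^2\le\norm r^2-2\alpha|r(x)|+\alpha^2.
\end{equation}
For the lemma, take this step with $\alpha=\eta$ as long as the residual exceeds $\eta$ in magnitude at some $x$. Each step lowers the squared norm by more than $\eta^2$ and adds $\eta$ to the weight.

For the theorem, $\EE_P\norm{r+f-y\phi(x)}^2\le\norm r^2+1$, as $f-y\phi(x)$ has mean zero and variance at most one. So $\norm r^2\le k$ after step 1. By \eqref{eq:step}, each pass of step 2 lowers $\norm r^2$ by more than $2k/j-1\ge k/j$. There are therefore fewer than $j$ passes. On termination $r=k(f-\tilde f)$ and $\norm r_\infty\le k/j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}

\begin{proof}
Take $k+1$ equally spaced points with alternating labels. As the spacing grows, $y_if_S(x_i)\to1/(k+1)$, which gives the margin. If $\tilde f$ is $k$-sparse, then $e^{u^2/2}\tilde f(u)$ is a combination of at most $k$ real exponentials. By Rolle's theorem and induction, it vanishes identically or has at most $k-1$ zeros. Having $y_i\tilde f(x_i)>0$ for all $i$ would need $k$ sign changes.
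\end{proof}

\subsection{Proof of Lemma \ref{lem:recursion} and Theorem \ref{thm:square}}

\begin{proof}
For the lemma, put $f_0=f$, write $f_i=a_i+g_i+r_i$, and put $f_{i+1}=g_i/\theta$. Each $f_i$ has weight at most one, and
$$
f=\sum_{i<m}\theta^i(a_i+r_i)+\theta^mf_m.
$$
Since $\norm{f_m}_\infty\le1$, the lemma follows.

If $r=\sum\alpha_i\phi(x_i)$, then $\norm r^2=\sum\alpha_ir(x_i)\le\wt(r)\norm r_\infty$. Taking $r=f-\tilde f$ gives the first inequality of the theorem.

Now fix $k_0,\dots,k_{m-1}$ and numbers $H_i>H(k_i,b)$. Let $\mathcal A_i$ be the $k_i$-sparse expansions of weight at most $b$. Any expansion of weight at most one is within $H_i$ of $\mathcal A_i$ in $\Hil$. Lemma \ref{lem:correct}, applied to the difference with $\eta_i=H_i^2/\theta$, verifies the hypothesis of lemma \ref{lem:recursion}. Letting $H_i$ decrease to $H(k_i,b)$ gives
$$
U\Big(\sum_{i<m}k_i,\frac b{1-\theta}\Big)\le\sum_{i<m}\theta^{i-1}H(k_i,b)^2+\theta^m.
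$$
The choice $\theta=\frac12$, $k_i=k$ is the second inequality.

Finally, suppose $H(k,b)\le Ak^{-p}$ for all $k$. For $k$ a power of two, take $k_i=k/2^i$, $m=1+\log_2k$ and $\theta=2^{-2p-1}$. Then $U(2k,2b)\le(2A^2/\theta+1)k^{-2p}$. As $U$ is non-increasing in $k$, the kernel has uniform rate $2p$. The converse follows from the first inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

We may assume $n$ is larger than an absolute constant, since otherwise $g=0$ will do. Write $A\lesssim B$ for $A\le CB\log^Cn$ with $C$ absolute. Call an event \emph{likely} if it fails with probability $O(n^{-3})$. A parameter $\omega\in(0,1]$ will be fixed at the end, and no implied constant depends on it.

We use four standard facts. The signs $\varepsilon_i$ are independent and uniform, and there are at most $n$ of them.

\begin{enumerate}
\item[(F1)] For vectors $a_i$ in a Hilbert space, it is likely that $\norm{\sum\varepsilon_ia_i}^2\lesssim\sum\norm{a_i}^2$. This is McDiarmid's inequality.
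\item[(F2)] For rank one operators $A_i$, it is likely that
$\norm{\sum\varepsilon_iA_i}_\op^2\lesssim\norm{\sum A_iA_i^*}_\op+\norm{\sum A_i^*A_i}_\op$. This is \cite[Theorem 4.1.1]{Tro}, on spaces of dimension at most $n$.
\item[(F3)] Let $V\subset\RR^n$ lie in the ball of radius $\rho_0$ about the origin, with Euclidean covering numbers $\mathcal N(\delta)$. It is likely that $\sup_{\zeta\in V}|\ip\varepsilon\zeta|\lesssim\rho_0+\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta$. This is Dudley's inequality \cite[Theorem 8.1.6]{Ver}.
\item[(F4)] For a seminorm $\norm\cdot_*$ on a Euclidean space, the Euclidean unit ball is covered by at most $\exp(C(\EE\norm G_*/\delta)^2)$ balls of $\norm\cdot_*$-radius $\delta$, where $G$ is a standard Gaussian vector. This is the dual Sudakov inequality \cite{PTJ}.
\end{enumerate}

Our corrections are first built from \emph{elementary functions} based at a point $z$, namely
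$$
u\mapsto\ip\theta{u-z}^lK(z,u),\qquad\norm\theta=1,\quad l\in\{0,1,2\}.
$$
The \emph{cost} of a linear combination of these is the sum of the absolute values of its coefficients. The first lemma converts cost into weight.

\begin{lemma}\label{lem:difference}
An elementary function based at $z$ is uniformly within $n^{-2}$ of an explicit expansion of weight $\lesssim1$, with $O(\log n)$ centres, all within distance one of $z$.
\end{lemma}

\begin{proof}
Fix $u$, and put $q=\ip\theta{u-z}$ and $F(s)=K(z+s\theta,u)=K(z,u)e^{sq-s^2/2}$. The three elementary functions are $F(0)$, $F'(0)$ and $F''(0)+F(0)$. For complex $|s|\le2$ we have $|F(s)|\le e^2$. So the Taylor polynomial of $F$ of degree $J$ is within $e^22^{-J}$ of $F$ on $[-1,1]$.

Interpolate $F$ at $J+1$ Chebyshev nodes $s_i\in[-1,1]$ and differentiate once or twice at zero. This gives a rule $\sum c_iF(s_i)$, with $c_i$ independent of $u$, that is exact for polynomials of degree $J$. Markov's inequality for polynomials and the $O(\log J)$ Lebesgue constant give $\sum|c_i|\le CJ^5$. Comparing with the Taylor polynomial, the error of the rule is at most $CJ^52^{-J}$. Take $J=\lceil C\log n\rceil$.
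\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:ridge}
Let $W$ be a Euclidean space of dimension $D\le n^{2/3}$, and let $1\le R\lesssim1$. Let $z_1,\dots,z_m\in W$, $m\le n$, have norm at most $R$, and let $T_0=\sum_i\varepsilon_i\kappa_i\phi(z_i)$ with fixed $|\kappa_i|\le1$. One can compute in polynomial time a combination $g_0$ of elementary functions based at the $z_i$, for which it is likely that the cost is $\lesssim\sqrt\omega\,m$ and
$$
\sup_{w\in W,\ \norm w\le2R}|T_0(w)-g_0(w)|\lesssim\omega^{-1/2}n^{1/6}.
$$
\end{lemma}

\begin{proof}
\emph{The regression.} Let $\Hil$ be the space of the Gaussian kernel on $W$. For any $z\in W$, its elements are the functions
$$
F(w)=K(z,w)\sum_{l\ge0}\frac{\ip{A_l}{(w-z)^{\otimes l}}}{\sqrt{l!}},\qquad\norm F^2=\sum_l\norm{A_l}^2<\infty,
$$
with $A_l$ symmetric tensors. This is proved in \cite{SHS} for $z=0$, and translations are isometries of $\Hil$. Let $P^i_l$ be the orthogonal projection onto the $l$th term of this series at $z=z_i$. Put $t=n^{-1/3}$ and
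$$
M_i=P_0^i+tP^i_1,\qquad N_i=M_i+t^2P^i_2,\qquad M=\omega\sum_iM_i,\qquad N=\omega\sum_iN_i.
$$
Define
$$
Z=(1+N)^{-1}T_0,\qquad g_0=NZ=T_0-Z.
$$
Both lie in the span $\mathcal V$ of the ranges of the $N_i$. This space has a spanning set of size $O(mD^2)$, whose inner products are derivatives of $K$. So $g_0$ is found by solving a linear system of polynomial size.

\emph{The cost.} For $l\le1$, the function $P^i_lZ$ has cost at most $\norm{P^i_lZ}$. Diagonalizing $A_2$ shows that $P_2^iZ$ has cost at most $\sqrt D\norm{P_2^iZ}$. By Cauchy-Schwarz, $g_0=\sum_{i,l}\omega t^lP_l^iZ$ has cost at most
$$
\sqrt{\omega m(1+t+t^2D)}\ \ip Z{NZ}^{1/2}\le\sqrt{3\omega m}\,\norm{T_0}.
$$
By (F1), it is likely that this is $\lesssim\sqrt\omega\,m$.

\emph{A commutation identity.} Fix $\theta\in W$, not necessarily a unit vector. Put $p_i=\ip\theta{z_i}$ and $\norm\theta_*=\max_i|p_i|$. Define
$$
(aF)(w)=e^{-\norm w^2/2}\,\partial_\theta\big(e^{\norm w^2/2}F(w)\big),
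$$
the annihilation operator of Fock space. Then $(a-p_i)F=K(z_i,\cdot)\,\partial_\theta\big(F/K(z_i,\cdot)\big)$. Hence $a$ maps $\mathcal V$ to itself, and $a\phi(z_i)=p_i\phi(z_i)$. Differentiation lowers the degree of each Taylor term by one, so on $\mathcal V$,
$$
(a-p_i)P^i_l=P^i_{l-1}(a-p_i),\qquad P^i_{-1}:=0.
$$
It follows that $(a-p_i)N_i=tM_i(a-p_i)$. Equivalently,
$$
aN_i=tM_ia+p_iE_i,\qquad\text{where}\quad E_i:=N_i-tM_i,\quad 0\preceq E_i\preceq N_i.
$$
Applying $a$ to the equation $(1+N)Z=T_0$ now gives
$$
(1+tM)\,aZ=\sum_i\varepsilon_i\kappa_ip_i\phi(z_i)-\omega\sum_ip_iE_iZ.
$$
Fix $w$, and take the inner product with $h=(1+tM)^{-1}\phi(w)$. This yields
\begin{equation}\label{eq:commute}
(aZ)(w)=\sum_i\varepsilon_i\kappa_ip_ih(z_i)-\ip Z{h'},\qquad h':=\omega\sum_ip_iE_ih.
\end{equation}
Neither $h$ nor $h'$ depends on the signs. Since $\norm h\le1$ and $\norm{N-M}_\op\le nt^2$,
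\begin{equation}\label{eq:balance}
\ip h{Nh}\le\sup_{\mu\ge0}\frac{\mu}{(1+t\mu)^2}+nt^2\le\frac1t+nt^2=2n^{1/3}.
\end{equation}

\emph{Increments.} For a linear form in the signs, write $\norm\cdot_{L^2}$ for its root mean square, which is the Euclidean norm of its coefficients. For all $F\in\Hil$ we have $\omega\sum_iF(z_i)^2\le\ip F{NF}$. Therefore the first term of \eqref{eq:commute} has squared $L^2$ norm at most $\omega^{-1}\norm\theta_*^2\ip h{Nh}$. The same inequality shows that for every fixed $F$,
\begin{equation}\label{eq:variance}
\norm{\ip ZF}_{L^2}^2\le\sum_i\big((1+N)^{-1}F\big)(z_i)^2\le\omega^{-1}\ip F{(1+N)^{-1}F}.
\end{equation}
Cauchy-Schwarz and $0\preceq E_i\preceq N_i$ give
$$
|\ip F{h'}|\le\norm\theta_*\ip F{NF}^{1/2}\ip h{Nh}^{1/2}.
$$
Taking $F=(1+N)^{-1}h'$ gives $\ip{h'}{(1+N)^{-1}h'}\le\norm\theta_*^2\ip h{Nh}$. By \eqref{eq:variance}, the second term of \eqref{eq:commute} obeys the same bound as the first. With $L=3\omega^{-1/2}n^{1/6}$, we conclude from \eqref{eq:balance} and \eqref{eq:variance} that for all $w$,
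$$
\norm{(aZ)(w)}_{L^2}\le L\norm\theta_*,\qquad\norm{Z(w)}_{L^2}\le L.
$$
Let $\norm{w'}\le\norm w$ and take $\theta=w-w'$. Integrate the derivative of $e^{\norm\cdot^2/2}Z$ along the segment from $w'$ to $w$, on which the norm is at most $\norm w$. This gives
$$
\big\lVert Z(w)-e^{(\norm{w'}^2-\norm w^2)/2}Z(w')\big\rVert_{L^2}\le L\norm{w-w'}_*.
$$
Hence, for all $w$ and $w'$,
\begin{equation}\label{eq:increments}
\norm{Z(w)-Z(w')}_{L^2}\le L\Big(\norm{w-w'}_*+\big|\norm w^2-\norm{w'}^2\big|\Big).
\end{equation}

\emph{Chaining.} Give the ball of radius $2R$ the pseudometric in brackets in \eqref{eq:increments}. Its diameter is $\lesssim1$. Since $\EE\norm G_*\le R\sqrt{2\log(2n)}$, fact (F4) and a grid for $\norm w^2$ give $\log\mathcal N(\delta)\lesssim\delta^{-2}$. The usual volume bound gives $\log\mathcal N(\delta)\le D\log(CR^2/\delta)$ for $\delta\le1$. Use the first bound for $\delta\ge1/n$ and the second for $\delta<1/n$. The entropy integral is then $\lesssim1$. By (F3), applied to the coefficient vectors of the $Z(w)$, it is likely that $\sup_{\norm w\le2R}|Z(w)|\lesssim L$.
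\end{proof}

Next we remove the restriction on the dimension. Put $\rho=4\sqrt{\log n}$, so that $e^{-\rho^2/2}=n^{-8}$.

\begin{lemma}\label{lem:cluster}
Let $x_1,\dots,x_m\in\RR^d$, $m\le n$, have norm at most $R$, where $1\le R\lesssim1$, and let $T=\sum\varepsilon_i\phi(x_i)$. One can compute in polynomial time an expansion $g$, with every centre within $\rho+1$ of some $x_i$, for which it is likely that
$$
\wt(g)\lesssim\sqrt\omega\,m\quad\text{and}\quad\sup_{\norm u\le2R}|T(u)-g(u)|\lesssim\omega^{-1/2}n^{1/6}.
$$
\end{lemma}

\begin{proof}
Let $W$ be spanned by the top $\min\{d,\lfloor n^{2/3}\rfloor\}$ eigenvectors of $\sum x_ix_i^*$. Write $x_i=z_i+v_i$ and $u=w+v$, with $z_i,w\in W$ and $v_i,v\perp W$. As the trace of $\sum x_ix_i^*$ is at most $nR^2$,
\begin{equation}\label{eq:light}
\Big\lVert\sum_iv_iv_i^*\Big\rVert_\op\le R^2n^{1/3}.
\end{equation}
With $\kappa_i=e^{-\norm{v_i}^2/2}$, we have $K(x_i,u)=\kappa_iK(z_i,u)e^{\ip{v_i}v}$. Expanding the exponential,
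\begin{equation}\label{eq:split}
K(x_i,u)=\kappa_iK(z_i,u)+\kappa_i\ip{v_i}vK(z_i,u)+\ip{v_i}v^2K'(x_i,u),
\end{equation}
where
$$
K'(x_i,u)=K(z_i,w)\,e^{-\norm{v_i}^2/2-\norm v^2/2}\sum_{l\ge0}\frac{\ip{v_i}v^l}{(l+2)!}.
$$
The kernel $K'$ is positive semidefinite with diagonal at most one. Let $\psi$ be its feature map. We take the three terms of \eqref{eq:split} in reverse order.

\emph{The third term.} Its contribution to $T(u)$ is $\ip v{Y(v\otimes\psi(u))}$, where $Y=\sum\varepsilon_iv_i(v_i\otimes\psi(x_i))^*$. The Gram matrix of the $v_i\otimes\psi(x_i)$ is the entrywise product of the Gram matrices of the $v_i$ and the $\psi(x_i)$. By Schur's product theorem and \eqref{eq:light}, its norm is at most $R^2n^{1/3}$. Both variance terms in (F2) are therefore at most $R^4n^{1/3}$. It is likely that this contribution is $\lesssim n^{1/6}$ for all $\norm u\le2R$.

If $\norm{v_i}>\rho$, the first two terms of \eqref{eq:split} have total magnitude at most $(1+\norm{v_i})\kappa_i\le1/n$. We discard them, at a total error of at most one. The remaining sums run over the $i$ with $\norm{v_i}\le\rho$.

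\emph{The second term.} Its contribution is $\ip v{B\phi(u)}$, where $B=\sum\varepsilon_i\kappa_iv_i\phi(z_i)^*$. Put $\Sigma=\sum\phi(z_i)\phi(z_i)^*$ and $B_0=B(1+\omega\Sigma)^{-1}$. Then
$$
B=B_0+\sum_ib_i\phi(z_i)^*,\qquad b_i:=\omega B_0\phi(z_i)\perp W.
$$
The two variance terms for $B_0$ in (F2) are at most $R^2n^{1/3}$ and $R^2/\omega$. So it is likely that $\norm{B_0}_\op\lesssim\omega^{-1/2}n^{1/6}$. The rest of the contribution is
$$
g_1(u)=\sum_i\ip{b_i}{u-z_i}K(z_i,u).
$$
In terms of the Hilbert-Schmidt norm, $\sum\norm{b_i}^2=\omega^2\operatorname{tr}(B_0\Sigma B_0^*)\le\omega\norm B_{\mathrm{HS}}^2$. By (F1), it is likely that $g_1$ has cost $\sum\norm{b_i}\lesssim\sqrt\omega\,m$.

\emph{The first term.} Its contribution is $T_0=\sum\varepsilon_i\kappa_i\phi(z_i)$. Take $g_0$ from lemma \ref{lem:ridge}, and extend its elementary functions to $\RR^d$ by the same formula. Their base points and directions lie in $W$, so $(T_0-g_0)(u)=e^{-\norm v^2/2}(T_0-g_0)(w)$. The bound of that lemma thus holds for all $\norm u\le2R$.

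Finally, convert $g_0+g_1$ to an expansion by lemma \ref{lem:difference}. On the likely events above this adds an error $\lesssim1/n$. Each centre is within one of some $z_i$ with $\norm{z_i-x_i}\le\rho$.
\end{proof}

It remains to remove the restriction on the diameter.

\begin{proof}[Proof of the theorem]
We use the ball growing decomposition from distributed computing \cite{LS}. Put $\delta=4\rho+2$ and $R=\delta\log_2n$. Choose a remaining point, and let $B_i$ be the set of remaining points within $i\delta$ of it. Take the least $i\ge0$ with $|B_{i+1}|\le2|B_i|$, so that $i\le\log_2n$. Make $B_i$ a cluster, set $B_{i+1}\setminus B_i$ aside, and continue until no points remain.

This round clusters at least half of the points. Its clusters have radius at most $R$ and are more than $\delta$ apart. Repeating on the points set aside, we finish in $O(\log n)$ rounds. None of this depends on the signs.

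Apply lemma \ref{lem:cluster} to each cluster, translated to the origin, and let $g$ be the sum of the results. There are at most $n$ clusters, so all the conclusions hold with probability $1-O(n^{-2})$. On this event $\wt(g)\lesssim\sqrt\omega\,n$. We now fix $\omega=c\log^{-C}n$ so that this gives $\wt(g)\le n/(2\log_2(2n))$.

Stay on this event and fix any $u$. In each round, at most one cluster has a point within $\delta/2$ of $u$. For such a cluster, $u$ is within $2R$ of its origin, and the error is $\lesssim n^{1/6}$. For every other cluster, the points and the centres of the correction are at distance at least $\rho$ from $u$. Together these clusters contribute at most $2n\cdot n^{-8}$. Hence $\norm{T-g}_\infty\lesssim n^{1/6}$.

If the computed $g$ violates the weight bound, output zero instead. The error is then always at most $2n$, so the exceptional event adds $O(1/n)$ to its expectation.
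\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}

\begin{proof}
Write $f=f_P$ and draw a sample of $k^2$ examples from $P$. Its mean has expected Hilbert error at most $1/k$.

Given a sample $S$ of size $2m$, pair its examples, and form $S'$ by keeping a uniformly random member of each pair. Then
$$
f_S=f_{S'}+\frac{T'+T''}{2m},
$$
where $T'$ and $T''$ are sums over the first and second members of the pairs. Each has the form in theorem \ref{thm:random}, with the labels absorbed into the signs. Applying that theorem to each gives $f_S=f_{S'}+g+r$ with
$$
\wt(g)\le\frac1{2\log_2(2m)},\qquad\EE\norm r_\infty\le Cm^{-5/6}\log^C(2m).
$$
Halve $\log_2k$ times, until $k$ examples remain. Throughout $m\ge k$, so the weights of the corrections sum to at most $\frac12$. We have written $f=a+g+r$, where $a$ is the mean of $k$ labelled examples, $\wt(g)\le\frac12$, and $\EE\norm r_\infty\le Ck^{-5/6}\log^C(2k)$.

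Now use lemma \ref{lem:recursion} with $\theta=\frac12$, running stage $i=0,\dots,\log_2k$ with $k/2^i$ in place of $k$. The term $2^{-i}a_i$ consists of $k/2^i$ examples, each with coefficient $\pm1/k$. There are $2k-1$ in all. The expected error is at most
$$
Ck^{-5/6}\log^C(2k)\sum_{i\ge0}2^{-i/6}+\frac1{2k}.
$$
Each stage begins by sampling at most $k^2$ examples, so all intermediate expansions have polynomial size.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

The sample will encode the edges of a bipartite graph. We first find a graph that can be detected on the complement of any small set of pairs.

\begin{lemma}\label{lem:graph}
There are $c_0,C_0>0$ such that for every integer $\Delta\ge1$, some $A\in\{0,1\}^{\Delta\times\Delta}$ has the following property. For every set $\Omega$ of at most $c_0\Delta^2$ positions, there is a matrix $Q$ vanishing on $\Omega$ with
$$
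\max_{i,j}|Q_{ij}|\le1,\qquad\norm Q_\op\le C_0\sqrt\Delta,\qquad\ip QA\ge\Delta^2/8.
$$
\end{lemma}

\begin{proof}
Let $A$ be uniformly random. Fix $\Omega$ with $|\Omega|\le\Delta^2/4$. Let $V(A)\ge0$ be the maximum of $\ip QA$ over the $Q$ that vanish on $\Omega$ and obey the first two bounds.

Consider the matrix with entries $2A_{ij}-1$ off $\Omega$ and zero on $\Omega$. Its entries are independent, centred and bounded. By \cite[Theorem 4.4.5]{Ver}, for a large enough $C_0$ it obeys the operator norm bound with probability at least $7/8$. Its inner product with $A$ is at most $\Delta^2$ and has mean at least $3\Delta^2/8$. So $\EE V\ge\Delta^2/4$.

Changing one entry of $A$ changes $V$ by at most one. By McDiarmid's inequality, $V<\Delta^2/8$ with probability at most $e^{-\Delta^2/32}$. For small $c_0$ there are fewer than $e^{\Delta^2/32}$ sets $\Omega$, and a union bound finishes the proof.
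\end{proof}

\begin{proof}[Proof of the theorem]
Constants may depend on $b$. Choose $\Lambda\ge1$ so that $4b\lambda^2e^{1-\lambda/2}\le1/32$ for all $\lambda\ge\Lambda$, and put $C_1=8\Lambda^2/c_0$. Let $\Delta\le\sqrt{C_1k}$ be a positive integer, to be chosen. Put $m=\lceil C_1k/\Delta^2\rceil$ and $D=m\Delta$, so that $C_1k\le D\Delta\le2C_1k$.

Form the $D\times D$ block diagonal matrix with $m$ copies of $A$. For each position $(i,j)$ holding a one, place the point $(e_i,e_j)\in\RR^D\times\RR^D$ in $S$, where the $e_i$ are the standard basis vectors. Let $\mu$ be uniform on these points.

Let $\tilde f=\sum_l\alpha_l\phi(\tilde x_l)$ be as in the theorem, with error $\epsilon$, and put $\nu=\sum_l\alpha_le^{1-\norm{\tilde x_l}^2/2}\delta_{\tilde x_l}$. As $\norm x^2=2$ on $S$,
$$
\Big|\int e^{\ip xu}\,d(\nu-\mu)(x)\Big|\le e^{1+\norm u^2/2}\epsilon\quad\text{for all }u.
$$
Call $F(x)=\sum c_le^{\ip x{u_l}}$ a \emph{test function} if all $\norm{u_l}\le C$ and $\sum|c_l|\le CD$. Such functions satisfy $|\int F\,d(\nu-\mu)|\le CD\epsilon$.

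\emph{A function that separates $\nu$ from $\mu$.} Let $s(\tau)$ be one for $\tau>\frac12$ and zero otherwise. For $x=(x',x'')$, let $s',s''$ result from applying $s$ to each coordinate. Together they have at most $4\norm x^2$ ones, so $s'_is''_j=1$ for at most $4\norm x^4$ pairs $(i,j)$.

Let $\Omega$ collect these pairs over all centres with $\norm{\tilde x_l}^2\le\Lambda$. Then $|\Omega|\le4\Lambda^2k\le c_0m\Delta^2/2$. So at least half of the blocks contain at most $c_0\Delta^2$ positions of $\Omega$. Define $Q$ by lemma \ref{lem:graph} on those blocks, and as zero elsewhere. Put $\Psi(x)=\ip{s'}{Qs''}$.

We have $\int\Psi\,d\mu\ge1/16$. Also $\Psi$ vanishes at the centres with $\norm{\tilde x_l}^2\le\Lambda$, and $|\Psi(x)|\le4\norm x^4$. By the choice of $\Lambda$,
\begin{equation}\label{eq:separate}
\Big|\int\Psi\,d(\nu-\mu)\Big|\ge\frac1{32}.
\end{equation}

\emph{Approximating it by test functions.} We claim that there are test functions $F$ and $G$ with
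\begin{equation}\label{eq:sandwich}
\big|\Delta^{-1/2}\Psi(x)-F(x)\big|\le G(x)\le Ce^{\norm x^2/2}\ \text{ for all }x,\qquad G\le C/\Delta\ \text{ on }S.
\end{equation}
Put $\bar Q=Q/\sqrt\Delta$. Its rows and columns have norm at most one, its entries have magnitude at most $\Delta^{-1/2}$, and $\norm{\bar Q}_\op\le C_0$. We have
\begin{equation}\label{eq:four}
\Delta^{-1/2}\Psi=\ip{s'}{\bar Qx''}+\ip{x'}{\bar Qs''}-\ip{x'}{\bar Qx''}+\ip{x'-s'}{\bar Q(x''-s'')}.
\end{equation}
It suffices to prove the claim for each term. Let $h(\tau)=(\cosh\tau-1)(\cosh(\tau-1)-1)$. This is a sum of exponentials, is positive apart from double zeros at $0$ and $1$, and grows like $e^{2|\tau|}$. Hence
$$
c\,(\tau-s(\tau))^2\le h(\tau)\le C\tau^2e^{2|\tau|}.
$$
For the last term of \eqref{eq:four}, we may therefore take $F=0$ and $G=C\sum_i(h(x'_i)+h(x''_i))$.

Up to exchanging the two halves of $x$, each other term has the form $\sum_i\chi(x'_i)q_i$, where $q=\bar Qx''$ and $\chi$ is $s$ or the identity. Choose $\pi$ in the span of $e^{-\tau},1,e^\tau,e^{2\tau}$ with the same value and derivative as $\chi$ at $0$ and $1$. This is cubic Hermite interpolation in the variable $e^\tau$. Then $|\chi-\pi|\le Ch$ and $|\pi(\tau)|\le C|\tau|e^{2|\tau|}$. Take
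\begin{align*}
F&=\sum_i\pi(x'_i)\sinh q_i,\\
G&=\sum_i\Big(Ch(x'_i)\cosh q_i+\pi(x'_i)^2\sinh^2q_i+(\cosh q_i-1)^2\Big).
\end{align*}
Both are test functions. The first inequality of \eqref{eq:sandwich} follows from $|\tau|\le\cosh\tau$ and $|\sinh\tau-\tau|\le|\sinh\tau|(\cosh\tau-1)$. Since $|q_i|\le\norm x$ and $\sum q_i^2\le C_0^2\norm x^2$, we have $G\le C\norm x^2e^{C\norm x}$, which gives the second. On $S$ the $h$ terms vanish, only one $\pi(x'_i)$ is non-zero, $q_i^2\le1/\Delta$, and $\sum q_i^4\le1/\Delta$. This gives the third, and proves the claim.

\emph{Combining the bounds.} By \eqref{eq:sandwich}, the integral of $G$ against the negative part $\nu_-$ of $\nu$ is at most $C\beta$. So
$$
\int G\,d|\nu|=\int G\,d\nu+2\int G\,d\nu_-\le C\big(1/\Delta+D\epsilon+\beta\big).
$$
Together with \eqref{eq:separate} and \eqref{eq:sandwich}, this yields
$$
\frac1{32}\le C\sqrt\Delta\,\big(1/\Delta+D\epsilon+\beta\big).
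$$
Take $\Delta=\lfloor\min\{c_1\beta^{-2},\sqrt{C_1k}\}\rfloor$ with $c_1$ small. If $\Delta$ exceeds a large constant, the first and last terms on the right total at most $1/64$. Then
$$
\epsilon\ge\frac c{D\sqrt\Delta}\ge\frac{c\sqrt\Delta}{2C_1k},
$$
which is the claimed bound.

Otherwise $\beta$ is bounded below or $k$ is bounded above, and the claimed bound is of order $1/k$. In this case let $S$ be $k+1$ points spaced far apart. One of them is at least half the spacing from every centre of $\tilde f$. There $f_S\ge1/(k+1)$, while $|\tilde f|\le1/(2k+2)$ once the spacing is large enough in terms of $b$ and $k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:noise}}

\begin{proof}
Let $S_0$ be the sample before its labels were flipped. Then $\EE\norm{f_{S_0}-f_P}\le1/\sqrt n$. Given $S_0$, the function $f_S/(1-2\sigma)$ has mean $f_{S_0}$, and is an average of $n$ independent vectors of norm at most $1/(1-2\sigma)$. Its expected distance from $f_{S_0}$ is thus at most $1/((1-2\sigma)\sqrt n)$. The convex hull contains $f_{S_0}$, so projecting does not increase this distance. The projection has weight at most one. Theorem \ref{thm:mean} and the triangle inequality complete the proof.
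\end{proof}

\end{document}
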